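# Lower Bounds for Time-Invariant Control of Graph Symmetric Systems via Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph symmetric system is a linear network whose dynamics matrices $(A,B)$ share their eigenvectors with a symmetric graph matrix $S$. Yang, Gama, Sojoudi and Matni proposed to control such a system on $N$ nodes with a pair of graph filters that have $F\ll N$ transfer function taps. We prove limits on this time-invariant architecture, for taps of any order and gain, when $S$ has distinct eigenvalues.

Under full actuation ($B=I$) there is a threshold at $\|A\|=2$. Below it, one tap stabilizes. For every $\rho>2$ and every such $S$, there is a possibly dense $A$ with $\|A\|\le\rho$ for which each stabilizing controller with $F\le cN$ taps has quadratic cost at least $\exp(\exp(cN/F))$ per node, where $c=c(\rho)>0$. Stabilization alone can then require $\Omega(N/\log N)$ taps if $S$ is an unweighted adjacency or Laplacian matrix, and $\Omega(N)$ taps if $S$ is suitably weighted. With no bound on $\|A\|$, the worst-case number of taps under full actuation is exactly $\lceil N/2\rceil$. Finally, the robust System Level Synthesis certificate can require all $N$ taps on a system that one tap stabilizes.

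## 1 Introduction

Graph filters give a simple measure of the communication used by a distributed controller: a filter with $F$ taps is evaluated by $F-1$ exchanges between neighbors. Yang et al. (2022) introduced Graph Symmetric Systems (GSSs) and showed that their optimal linear quadratic controller is described by graph filters with $N$ transfer function taps. They then used robust System Level Synthesis (SLS) to design controllers with fewer taps. Their guarantees apply when a small-gain constraint is feasible, and they observed that this constraint may be restrictive for small $F$.

This leaves open how far $F$ can be reduced by any synthesis method. Counting parameters does not answer the question, because a single transfer function tap already has arbitrarily many. Nor does approximation theory, because a stabilizing controller need not be close to the optimal one.

*Contributions:* We study the controller class of Yang et al., for graph matrices with distinct eigenvalues. With $B=I$, we prove the following.

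- The robust SLS constraint is feasible with one tap whenever $\|A\|<2$. At $\|A\|=2$ it can require $N$ taps, even though a second-order controller with no communication is stabilizing (Theorem 1).
- For every $\rho>2$ and every $S$, a suitable random $A$ with $\|A\|\le\rho$ forces a cost that is doubly exponential in $N/F$ for all $F\le cN$ (Theorem 2).
- For the same $A$, stabilization needs $\Omega(N/\log N)$ taps when $S$ is an unweighted adjacency or Laplacian matrix (Corollary 3). For suitable $S$ and $A$, the bound improves to the optimal order $\Omega(N)$ (Theorem 8).
- $\lceil N/2\rceil$ taps always suffice. For almost every $S$ and $A$, all sufficiently large multiples of $A$ need exactly this many (Theorem 9).

These bounds concern time-invariant controllers whose scalar taps are shared by all nodes. They do not cover time-varying, node-dependent or multi-feature architectures. As in the definition of a GSS, $A$ may be dense.

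*Related work:* For plants with local or spatially decaying coupling, Shin et al. (2023), Zhang et al. (2023) and Zhou and Matias (2026) show under regularity assumptions that a short communication range gives near-optimal control. Our results show that graph symmetry gives no such guarantee for the number of taps, even with full actuation and bounded $\|A\|$. Li and Ho (2020) observed that closed-loop constraints in SLS can be unnecessarily restrictive. Polynomial and rational graph filters that approximate a prescribed operator are studied by Segarra et al. (2017) and Isufi et al. (2017). We know of no earlier lower bound that grows with $N$ for stabilization with transfer function taps.

The case $F=1$ is simultaneous stabilization of scalar plants, whose link with omitted values of analytic functions is well established (Blondel, 1994; Eremenko, 2012). In that case the constant $2$ belongs to classical robustness margin theory (Khargonekar and Tannenbaum, 1985). It corresponds to the heavy-ball recursion (Polyak, 1964; Ugrinovskii et al., 2023). What is new here is that the same threshold persists for a nearly linear number of taps.

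Our proofs use a growth argument of Domar (1957) and a Harnack inequality that is uniform in the dimension. The latter is inspired by the potential theory of Eremenko and Sodin (1992) and by the Schottky-type theorems of Dufresnoy (1944). The lower bound $\lceil N/2\rceil$, and only that bound, uses a recent theorem of Eremenko, Xu and Zhang (2026).

*Notation:* Boldface denotes transfer matrices and signals in the $z$-domain. We write $\overline{\mathbb D}$ for the closed unit disk and $\Pi_F$ for the complex polynomials of degree less than $F$. The norm of a matrix is its spectral norm.

## 2 The Stabilization Problem for Graph Symmetric Systems

A graph matrix description (GMD) of an undirected graph on $N\ge2$ nodes is a real symmetric matrix $S$ whose off-diagonal entries vanish outside the edges. Throughout, $S=V\operatorname{diag}(\lambda_i)V^\top$ with $V$ orthogonal and $\lambda_1<\dots<\lambda_N$. A GSS is a system
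$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad A=V\operatorname{diag}(a_i)V^\top,\quad B=V\operatorname{diag}(b_i)V^\top .$$
The noise is i.i.d. $\mathcal N(0,I)$, and the cost $J$ is the steady-state value of $\mathbb E(\|x\|^2+\|u\|^2)$.

**Definition 1.** An *$F$-tap controller* is a pair
$$\mathbf\Phi_x=\sum_{k=0}^{F-1}\phi_{x,k}(z)S^k,\qquad \mathbf\Phi_u=\sum_{k=0}^{F-1}\phi_{u,k}(z)S^k,\qquad \phi_{x,k},\phi_{u,k}\in\tfrac1z\mathcal{RH}_\infty,$$
implemented as $z\mathbf\Phi_x\hat{\mathbf w}=\mathbf x$, $\mathbf u=z\mathbf\Phi_u\hat{\mathbf w}$. Set $I+\mathbf\Delta=(zI-A)\mathbf\Phi_x-B\mathbf\Phi_u$. The controller is *stabilizing* if $(I+\mathbf\Delta)^{-1}\in\mathcal{RH}_\infty$, and *certified* if $\|\mathbf\Delta\|_{\mathcal H_\infty}<1$. The least $F$ for which such controllers exist are denoted $F_{\rm stab}$ and $F_{\rm cert}$.

Since $\hat{\mathbf w}=z^{-1}(I+\mathbf\Delta)^{-1}\mathbf w$, the first condition is internal stability of the implementation (Anderson et al., 2019, Thm. 4.3). The second is the constraint in both robust synthesis programs of Yang et al. We have $F_{\rm stab}\le F_{\rm cert}$. When $B=I$, the deadbeat controller $(\mathbf\Phi_x,\mathbf\Phi_u)=(I/z,-A/z)$ has $N$ taps, $\mathbf\Delta=0$ and $J\le(1+\|A\|^2)N$.

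We work mode by mode. Put $\zeta=1/z$, $z\mathbf\Phi_x=p(\zeta,S)$ and $z\mathbf\Phi_u=q(\zeta,S)$. Then $p(\zeta,\lambda)$ and $q(\zeta,\lambda)$ have degree less than $F$ in $\lambda$, and their coefficients are real rational functions of $\zeta$ with no poles in $\overline{\mathbb D}$. The eigenvalues of $I+\mathbf\Delta$ are
$$D_i(\zeta)=(1-a_i\zeta)\,p(\zeta,\lambda_i)-b_i\zeta\, q(\zeta,\lambda_i).\tag{1}$$
The controller is stabilizing exactly when no $D_i$ vanishes on $\overline{\mathbb D}$. It is certified exactly when $|D_i-1|<1$ there for all $i$. In particular, we may discard modes when proving a lower bound.

When $B=I$, we set $r=p-\zeta q$ and $s=\zeta p$, which gives
$$D_i(\zeta)=r(\zeta,\lambda_i)-a_i\,s(\zeta,\lambda_i),\qquad s(0,\cdot)=0,\qquad \partial_\zeta s(0,\cdot)=r(0,\cdot).\tag{2}$$
Conversely, any $r,s$ of the same type that satisfy the last two conditions come from an $F$-tap controller. For a stabilizing controller, the closed-loop state response of mode $i$ is
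$$\psi_i(\zeta)=\frac{s(\zeta,\lambda_i)}{D_i(\zeta)}=\zeta+O(\zeta^2),\qquad\text{and}\qquad J\ge\sum_i\|\psi_i\|_{\mathcal H_2}^2 .\tag{3}$$

## 3 Conservatism of the Robust SLS Certificate

We begin with the certificate, for which the worst-case number of taps jumps from $1$ to $N$.

**Theorem 1.** *Let $B=I$.*

*(a) If $\|A\|<2$, then $F_{\rm cert}=1$.*

*(b) If $a_i=2(-1)^i$, then $F_{\rm stab}=1$ and $F_{\rm cert}=N$.*

*Proof.* (a) Choose $\theta\in(\|A\|/2,1)$, $p=1/(1-\theta^2\zeta^2)$ and $q=-\theta^2\zeta p$. This is the heavy-ball law $u(t)=-\theta^2x(t-1)$. Then
$$D_i=\frac{1-a_i\zeta+\theta^2\zeta^2}{1-\theta^2\zeta^2}$$
is a convex combination of $(1-\theta\zeta)/(1+\theta\zeta)$ and its reciprocal. Hence $\operatorname{Re}D_i>0$ on $\overline{\mathbb D}$. Multiplying $p$ and $q$ by a small positive constant gives $|D_i-1|<1$.

(b) The choice $p=27+4\zeta^2$, $q=-32\zeta$ gives $D_i=(3-a_i\zeta)^3$, so $F_{\rm stab}=1$.

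Now take any certified controller. Then $\operatorname{Re}D_i>0$ on $\overline{\mathbb D}$, so
$$|D_i'(0)|=\Big|\frac1\pi\int_0^{2\pi}e^{-\mathrm i\vartheta}\operatorname{Re}D_i(e^{\mathrm i\vartheta})\,d\vartheta\Big|<2D_i(0).$$
By (2), $\partial_\zeta r(0,\lambda_i)=D_i'(0)+a_iD_i(0)$, which therefore has sign $(-1)^i$. The polynomial $\partial_\zeta r(0,\cdot)$ changes sign $N-1$ times, so $F\ge N$. The deadbeat controller gives equality. ∎

Part (b) might suggest that a better synthesis method would remove the threshold. The next section shows that it cannot.

## 4 Lower Bounds Above the Threshold

Fix $\rho>2$. Call a probability measure $\nu$ on $[-\rho,\rho]$ *spread* if $\nu(I)\le|I|^{1/2}$ for every interval $I$ and
$$\kappa:=\inf_{\xi\in[-\rho,\rho]}\int\log|\xi-a|\,d\nu(a)>0 .$$
The arcsine law $da/(\pi\sqrt{\rho^2-a^2})$ is spread. It satisfies $\nu(I)\le(|I|/2\rho)^{1/2}$, and the integral equals $\log(\rho/2)$ for every $\xi\in[-\rho,\rho]$. This is where the constant $2$ enters.

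We also define the relative eigenvalue gap $\sigma=\min_i(\lambda_{i+1}-\lambda_i)/(\lambda_N-\lambda_1)$.

**Theorem 2.** *Let $\nu$ be spread on $[-\rho,\rho]$. There is $c=c(\nu,\rho)>0$ with the following property. Let $S$ have distinct eigenvalues, let $B=I$, and draw $a_1,\dots,a_N$ independently from $\nu$. Then with probability at least $1-3/N$:*

*(a) every stabilizing $F$-tap controller with $F\le cN$ has $J\ge N\exp(\exp(cN/F))$;*

*(b) $F_{\rm stab}\ge cN/\log\big(N\log(2/\sigma)\big)$.*

Part (a) does not depend on the gap. It shows that bounded cost per node needs $\Omega(N)$ taps, and that cost polynomial in $N$ needs $\Omega(N/\log\log N)$ taps. For $N\le3$ both conclusions hold trivially once $c$ is small.

**Corollary 3.** *If $S$ in Theorem 2 is the adjacency or Laplacian matrix of an unweighted graph, then on the same event $F_{\rm stab}=\Omega(N/\log N)$.*

*Proof.* The discriminant $\prod_{i<j}(\lambda_i-\lambda_j)^2$ is a nonzero integer, and $\lambda_N-\lambda_1\le2N$. Hence $\sigma\ge(2N)^{-N^2}$. ∎

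**Remark 1.** The uniform law on $[-3,3]$ is spread, with $\kappa=\log3-1$. The standard normal law is a mixture that gives this law positive weight. Keeping only the modes drawn from that component shows that, for $B=I$, both conclusions hold with probability $1-o(1)$ when the $a_i$ are standard normal. This is the law of $A$ in the experiments of Yang et al.

In the rest of this section, constants depend only on $\nu$ and $\rho$ unless stated otherwise. We decrease the constant $c_1$ below whenever needed.

### 4.1 The Cost of Using Few Taps

At each fixed $\zeta$, the ratio $r/s$ is a rational function of $\lambda$ of degree less than $F$, whatever the order of the taps. The first lemma says that no such function fits the random values $a_i$.

**Lemma 4.** *There is $c_1>0$ such that, with probability at least $1-3/N$, the following holds for all $1\le F\le c_1N$ and all $r,s\in\Pi_F$. Put $\delta=(F/N)^4$ and $g_i=r(\lambda_i)/s(\lambda_i)$, with $g_i=\infty$ if $s(\lambda_i)=0$. Then*
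$$\#\{i:|g_i-a_i|<\delta\}\le25F,\tag{4}$$
$$\sum_i\log\min\big\{2\rho,\max\{\delta,|g_i-a_i|\}\big\}\ge\kappa N/2.\tag{5}$$

The second lemma says that a subharmonic function with small support grows quickly. Its proof is Domar's argument.

**Lemma 5.** *Let $v\ge0$ be continuous and subharmonic in the unit disk, with $\operatorname{area}\{v>0\}\le\varepsilon$. If $0<R_0<R_1<1$ and $\max_{|\zeta|\le R_0}v\ge v_0>0$, then*
$$\max_{|\zeta|\le R_1}v\ge v_0\,2^{\lfloor(R_1-R_0)^2/(3\varepsilon)\rfloor}.$$

Both lemmas are proved in Appendix A. We combine them with Jensen's inequality, which plays the role of Bode's sensitivity integral. Set
$$R_0=e^{-\kappa/8},\qquad R_1=\frac{1+R_0}2,\qquad \beta=\frac{\kappa}{8\log(2\rho)}.$$

**Proposition 6.** *There is $c_2>0$ such that, on the event of Lemma 4, every stabilizing controller with $F\le c_1N$ taps has at least $\beta N$ modes with*
$$\max_{|\zeta|\le R_1}\log|\psi_i(\zeta)|\ge\exp(c_2N/F).$$

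*Proof.* Apply Lemma 4 to $r(\zeta,\cdot)$ and $s(\zeta,\cdot)$ for each $\zeta$. By (2) and (3), $|g_i-a_i|=1/|\psi_i(\zeta)|$.

The functions $v_i=\log^+(\delta|\psi_i|)$ are subharmonic, and by (4) at most $25F$ of them are positive at any point. So all but $\beta N$ modes satisfy
$$\operatorname{area}\{v_i>0\}\le25\pi F/(\beta N).\tag{6}$$

Let $\mathcal I$ be the set of modes with $v_i\le\kappa/8$ on $|\zeta|\le R_0$. We average (5) over the circle $|\zeta|=R_0$. Its $i$-th term is at most
$$\log\max\{\delta,1/|\psi_i|\}=v_i-\log|\psi_i| .$$
Since $\psi_i(\zeta)/\zeta$ is holomorphic and equals $1$ at the origin, the mean of $-\log|\psi_i|$ is at most $\log(1/R_0)=\kappa/8$. Thus each $i\in\mathcal I$ contributes at most $\kappa/4$. Every other mode contributes at most $\log(2\rho)$. Therefore
$$\kappa N/2\le\kappa N/4+(N-|\mathcal I|)\log(2\rho),$$
that is, $N-|\mathcal I|\ge2\beta N$.

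At least $\beta N$ modes therefore lie outside $\mathcal I$ and satisfy (6). For each of them, Lemma 5 with $v_0=\kappa/8$ gives $\max_{|\zeta|\le R_1}v_i\ge\exp(c_2N/F)$, provided $c_1$ is small. Finally, $v_i\le\log^+|\psi_i|$. ∎

*Proof of Theorem 2(a).* The Cauchy–Schwarz inequality gives $\|\psi_i\|_{\mathcal H_2}^2\ge(1-|\zeta|^2)|\psi_i(\zeta)|^2$. By (3) and Proposition 6,
$$J\ge\beta N(1-R_1^2)\exp\big(2\exp(c_2N/F)\big).$$
This implies the claim for small $c$. ∎

### 4.2 From Cost to Stabilization

So far, a stabilizing controller of enormous cost is not excluded. We now bound the responses from above, using the fact that $\log|D_i|$ is harmonic. The constant in the next lemma does not depend on the number of functions.

**Lemma 7.** *Let $\eta=10^{-6}$ and $L\ge0$. Let $H,h_1,\dots,h_n$ be continuous on $\overline{\mathbb D}$, with $H$ subharmonic and each $h_i\le H$ harmonic in the open disk. Suppose that at every point, $h_i\ge H-L$ for all but at most $\eta n$ indices. Then for each $R<1$ there is $C_R$, depending only on $R$, such that for every $i$,*
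$$H(\zeta)-h_i(\zeta)\le C_R\big(L+H(0)-h_i(0)\big)\qquad(|\zeta|\le R).$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 2(b).* An affine change of $\lambda$ preserves $\Pi_F$, so assume $\lambda_1=0$ and $\lambda_N=1$. For $f\in\Pi_F$, let $\|f\|=\max_{[0,1]}|f|$. Take a stabilizing $F$-tap controller. If $F>c_1N$ the bound holds for small $c$, so assume $F\le c_1N$. Define
$$W(\zeta)=\|r(\zeta,\cdot)\|+\rho\|s(\zeta,\cdot)\|,\qquad H=\log W,\qquad h_i=\log|D_i| .$$
Then $h_i\le H$ and $h_i$ is harmonic. Also $H$ is subharmonic, being the logarithm of a norm of a holomorphic vector.

Lagrange interpolation at any $F$ points of $[0,1]$ with mutual distances at least $\sigma$ bounds $\|f\|$ by $F\sigma^{1-F}\le(2/\sigma)^{F-1}$ times the largest value of $|f|$ at those points. Apply this to whichever of $r$ and $\rho s$ has the larger norm. For each $\zeta$, all but $F-1$ modes then satisfy
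$$|r(\zeta,\lambda_i)|+\rho|s(\zeta,\lambda_i)|\ge(\sigma/2)^FW(\zeta).\tag{7}$$
If $|g_i-a_i|\ge\delta$, the left side is at most $(1+2\rho/\delta)|D_i(\zeta)|$. By (4), at each $\zeta$ all but $26F$ modes satisfy $h_i\ge H-L$, where
$$L=F\log(2/\sigma)+\log(1+2\rho/\delta)\le CN\log(2/\sigma).$$

Take $26c_1<\min\{\eta,\beta\}$. Then some mode from Proposition 6 also satisfies $h_i(0)\ge H(0)-L$. Since $\log|\psi_i|\le H-h_i$, Lemma 7 gives
$$\exp(c_2N/F)\le2C_{R_1}CN\log(2/\sigma).$$
Taking logarithms proves the claim. ∎

### 4.3 A Linear Bound for Clustered Spectra

The logarithm can be removed if we are allowed to choose the GMD.

**Theorem 8.** *For every $\rho>2$ there is $c>0$ such that every graph on $N$ nodes has a GMD with distinct eigenvalues and a GSS with $B=I$, $\|A\|\le\rho$ and $F_{\rm stab}\ge cN$.*

*Proof.* Fix $R\in(2/\rho,1)$. Apply Theorem 2(b) to $m$ equally spaced eigenvalues and the arcsine law on $[-R\rho,R\rho]$, with $m\ge2/\eta$ large. This gives distinct $\alpha_1,\dots,\alpha_m\in[-\rho,\rho]$ such that no one-tap controller stabilizes all the modes $R\alpha_1,\dots,R\alpha_m$. Since the $\alpha_l$ are distinct, there is $\gamma\in(0,1]$ such that for all complex numbers $r,s$,
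$$|r-\alpha_ls|\ge\gamma(|r|+\rho|s|)\quad\text{for all but at most one }l.\tag{8}$$

Let $M=\lfloor N/m\rfloor$ and $F=\lfloor\eta M/2\rfloor$. It suffices to construct a system with $F_{\rm stab}>F$, and we may assume $F\ge1$.

Choose $S$ with $m$ distinct eigenvalues within $\varepsilon$ of each center $\mu_j=j/(M+1)$, $1\le j\le M$. On any graph, a diagonal matrix plus a small multiple of the adjacency matrix achieves this. In each cluster, give $A$ the eigenvalues $\alpha_1,\dots,\alpha_m$. Set the remaining $a_i$ to zero and discard those modes.

Suppose an $F$-tap controller is stabilizing. Define $W$ as above, with norms on $[0,1]$, and define $L$ by $2e^{-L}=\gamma(2M+2)^{-F}$. Replacing $\lambda_i$ by its center changes $D_i$ by at most $C'\varepsilon W$, where $C'$ depends only on $F$. We fix $\varepsilon<1/(2M+2)$ in advance so that
$$C'\varepsilon<\min\{e^{-L},e^{-2C_RL}\}.$$

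Apply (7) to the centers, whose spacing is $1/(M+1)$, and then apply (8). At each $\zeta$, we obtain $|D_i|\ge e^{-L}W$ for all but
$$(F-1)m+M\le\eta Mm$$
of the $Mm$ modes. At $\zeta=0$ we have $s=0$, so the same inequality holds for every mode of some cluster $j$.

By Lemma 7, the modes of that cluster satisfy $|D_i|\ge e^{-2C_RL}W$ on $|\zeta|\le R$. Hence none of the functions $r(\zeta,\mu_j)-\alpha_ls(\zeta,\mu_j)$ vanishes there. The pair
$$\tilde r(\zeta)=r(R\zeta,\mu_j),\qquad \tilde s(\zeta)=s(R\zeta,\mu_j)/R$$
satisfies the conditions in (2). It is therefore a one-tap controller that stabilizes all the modes $R\alpha_l$, a contradiction. ∎

## 5 The Exact Number of Taps in the Worst Case

We now drop the bound on $\|A\|$ and determine the constant in front of $N$.

**Theorem 9.** *Let $S$ have distinct eigenvalues.*

*(a) Every stabilizable GSS has $F_{\rm stab}\le\lfloor N/2\rfloor+1$, and this many taps suffice with $p$ and $q$ independent of $\zeta$. Equality holds if $A=aI$ with $a>1$ and $b_i=(-1)^i$.*

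*(b) If $B=I$, then $F_{\rm stab}\le\lceil N/2\rceil$.*

*(c) Let $B=I$ and $a_i=T\alpha_i$, where the real numbers $\lambda_1,\dots,\lambda_N,\alpha_1,\dots,\alpha_N$ are algebraically independent over $\mathbb Q$. Then $F_{\rm stab}=\lceil N/2\rceil$ for all sufficiently large $T$.*

*Proof.* (a) Put $k_i=-a_i/b_i$ if $b_i\ne0$, and $k_i=0$ otherwise. Stabilizability gives $|a_i+b_ik_i|<1$. Suppose $F\le N$ and some real pair $(p,q)\ne0$ in $\Pi_F^2$ satisfies
$$q(\lambda_i)=k_i\,p(\lambda_i)\qquad(1\le i\le N).\tag{9}$$
Then $p\ne0$, so $p$ vanishes at fewer than $F$ of the $\lambda_i$. Choose a real $q_1\in\Pi_F$ that equals $k_i$ at those points. As $\varepsilon\to0$, the ratio $(q+\varepsilon q_1)/(p+\varepsilon)$ tends to $k_i$ at every $\lambda_i$. By (1), the pair $(p+\varepsilon,q+\varepsilon q_1)$ is stabilizing for small $\varepsilon\ne0$. The linear system (9) has a nonzero solution whenever $2F>N$, which proves the upper bound.

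The lower bound is a sign argument of the kind used by Youla et al. (1974). For a stabilizing controller, the numbers $D_i(0)=p(0,\lambda_i)$ and $D_i(1/a)=-b_iq(1/a,\lambda_i)/a$ are nonzero and have the same sign. So $p(0,\cdot)q(1/a,\cdot)$ changes sign $N-1$ times, and $2F-2\ge N-1$.

(b) By (a), only the case $N=2F$ remains. If (9) has a nonzero solution, the argument above applies. Otherwise the map $(r,s)\mapsto(r(\lambda_i)-a_is(\lambda_i))_i$ is a bijection from real pairs in $\Pi_F^2$ to $\mathbb R^N$.

Take an integer $m>\|A\|$ and prescribe $D_i(\zeta)=(1-a_i\zeta/m)^m$, which has no zero in $\overline{\mathbb D}$. Invert the bijection for each power of $\zeta$. The constant term gives $(r,s)=(1,0)$ and the linear term gives $(0,1)$, so the conditions in (2) hold.

(c) See Appendix B. ∎

**Remark 2.** The hypothesis of (c) holds for almost every $(\lambda,\alpha)$. It also holds for almost every $\alpha$ and almost every GMD of a given graph, since the diagonal entries of a GMD are free. For these systems and large $T$, transfer function taps of unlimited order save at most one tap over constant ones.

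## 6 Conclusion

We showed that time-invariant graph filter control of fully actuated GSSs changes character at $\|A\|=2$. Below this value, no communication is needed for stability. Above it, in the worst case, bounded cost per node requires linearly many taps for every GMD with distinct eigenvalues, and stability alone does so for some GMDs. Without a norm bound, the worst case is exactly $\lceil N/2\rceil$ taps, while the robust SLS certificate can require $N$.

We have not determined whether the logarithm in Theorem 2(b) can be removed for every GMD, or whether the doubly exponential rate in Theorem 2(a) is attained. The constants in §4 are not optimized, and the proof of Theorem 9(c) gives no explicit value of $T$.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 4

Fix $F$ and put $m=N/F\ge1/c_1$, so that $\delta=m^{-4}$. Take a grid in $[-\rho,\rho]$ that contains the endpoints, has mesh at most $\delta$, and has at most $4\rho/\delta$ points.

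On the real line, $P_1=\operatorname{Re}(r\bar s)$ and $P_2=|s|^2$ are real polynomials of degree at most $2F-2$. Let $\xi_i$ be the largest grid point $\xi$ with $P_1(\lambda_i)-\xi P_2(\lambda_i)>0$, or $-\rho$ if there is none. If $g_i$ is finite, then $\xi_i$ is within $\delta$ of the point of $[-\rho,\rho]$ nearest to $g_i$. In all cases,
$$y_i:=|\xi_i-a_i|\le\min\{2\rho,\ |g_i-a_i|+\delta\}.$$

The vector $(\xi_i)$ is determined by which of at most $4\rho N/\delta$ fixed linear forms in the coefficients of $(P_1,P_2)$ are positive. There are fewer than $4F$ coefficients, and homogeneous half-spaces in $\mathbb R^{4F}$ have VC dimension $4F$. By the lemma of Sauer (1972), the number of possible vectors is at most
$$(e\rho m^5)^{4F}\le m^{24F}\qquad(m\ge e\rho).$$
This family does not depend on the $a_i$. Fix one vector in it.

*The bound (4).* We have $\mathbb P(y_i<2\delta)\le2m^{-2}$. The probability that $y_i<2\delta$ for at least $25F$ indices is at most
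$$\binom N{25F}(2m^{-2})^{25F}\le m^{-25F}.$$
A union bound shows that (4) fails for some $r,s$ with probability at most $m^{-F}$.

*The bound (5).* The $i$-th term of (5) is at least $X_i=\log\max\{\delta,y_i-\delta\}$. These variables are independent and satisfy
$$\log(y_i/2)\le X_i\le\log(2\rho),\qquad X_i\ge\log y_i+\log(1-\sqrt\delta)\ \text{ if }y_i\ge\sqrt\delta .$$
Since $\mathbb P(y_i<t)\le(2t)^{1/2}$, the moments $\mathbb Ee^{|X_i|/4}$ are uniformly bounded, and $\mathbb EX_i\ge3\kappa/4$ when $c_1$ is small. Bernstein's inequality gives
$$\mathbb P\Big(\sum_iX_i<\kappa N/2\Big)\le e^{-c'N},$$
with $c'>0$ depending only on $\kappa$ and $\rho$. For small $c_1$ we have $m^{24F}=\exp(24N\log m/m)\le e^{c'N/2}$. So (5) fails for some $r,s$ with probability at most $e^{-c'N/2}$.

Finally, we sum over $F\le c_1N$. There is nothing to prove unless $N\ge1/c_1$. For small $c_1$ we then have $\sum_F(F/N)^F\le2/N$ and $Ne^{-c'N/2}\le1/N$. ∎

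### A.2 Proof of Lemma 5

Let $K=\lfloor(R_1-R_0)^2/(3\varepsilon)\rfloor$ and $E_k=\{2^{k-1}v_0<v\le2^{k+1}v_0\}$. Define $d_k\ge0$ by $\pi d_k^2=4\operatorname{area}(E_k)$. Each point lies in at most two of the $E_k$, so
$$\sum_{k=0}^{K-1}d_k\le(8K\varepsilon/\pi)^{1/2}\le R_1-R_0 .$$

Start at a point $\zeta_0$ with $|\zeta_0|\le R_0$ and $v(\zeta_0)\ge v_0$. Given $\zeta_k$ with $k<K$ and $v(\zeta_k)\ge2^kv_0$, we claim that some $\zeta_{k+1}$ within distance $d_k$ has $v(\zeta_{k+1})\ge2^{k+1}v_0$.

Suppose not. Then $d_k>0$ by continuity, and $E_k$ occupies at most a quarter of the disk of radius $d_k$ about $\zeta_k$. The mean of $v$ over this disk is at most
$$\tfrac34\,2^{k-1}v_0+\tfrac14\,2^{k+1}v_0<2^kv_0,$$
which contradicts subharmonicity. All these disks lie in $|\zeta|\le R_1$, so the point $\zeta_K$ proves the lemma. ∎

### A.3 Proof of Lemma 7

Put $v_i=H-h_i\ge0$. For $|\zeta|<1$, let $\mathcal B(\zeta,t)$ be the closed disk about $\zeta$ of radius $t(1-|\zeta|)$. Define
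$$M=\sup_{|\zeta|<1}\ \min_k\ \max_{\mathcal B(\zeta,1/4)}v_k ,$$
which is finite by continuity.

Fix $\zeta$ and an index $k$ that attains the minimum. For any $i$, the harmonic function $h_k-h_i+M$ lies between $v_i$ and $v_i+M$ on $\mathcal B(\zeta,1/4)$. Harnack's inequality gives $v_i(\zeta')\le3(v_i(\zeta)+M)$ for $\zeta'\in\mathcal B(\zeta,1/8)$. Hence
$$v_i(\zeta')+2M\le3\big(v_i(\zeta)+2M\big)\qquad(\zeta'\in\mathcal B(\zeta,1/8)).\tag{10}$$
Every point of $\mathcal B(\zeta,1/2)$ is reached from $\zeta$ in eight such steps, each of length at most $(1-|\zeta|)/16$. So
$$\max_{\mathcal B(\zeta,1/2)}v_i\le3^8\big(v_i(\zeta)+2M\big).\tag{11}$$

We now bound $M$. At least $n/2$ indices satisfy $v_k(\zeta)\le L$, and the sets $\{v_k>L\}$ cover each point at most $\eta n$ times. So for one of these indices, $\{v_k>L\}$ occupies at most a fraction $2\eta$ of $\mathcal B(\zeta,1/2)$.

For $\zeta'\in\mathcal B(\zeta,1/4)$, apply the sub-mean inequality to $v_k$ on the disk of radius $(1-|\zeta|)/4$ about $\zeta'$. Together with (11), this gives
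$$v_k(\zeta')\le L+8\eta\,3^8(L+2M)\le L+\tfrac1{16}(L+2M).$$
Taking the supremum over $\zeta$ yields $M\le2L$. The lemma follows by iterating (10) from the origin, with a number of steps that depends only on $R$. ∎

## Appendix B: Proof of Theorem 9(c)

We use the following result, which settles a modified form of a 1928 conjecture of H. Cartan.

**Theorem 10** (Eremenko, Xu and Zhang, 2026, Thm. 1.2). *For $n\ge3$ there is $\varepsilon_n\in(0,1)$ with the following property. Take any sequence of $n$-tuples $(f_1,\dots,f_n)$ of zero-free holomorphic functions on the unit disk with $\sum_if_i=0$. Along a subsequence, $\{1,\dots,n\}$ has a partition into classes $I$, each with a fixed index $k\in I$, such that on $|\zeta|<\varepsilon_n$ the ratios $f_i/f_k$ ($i\in I$) are locally uniformly bounded and $\sum_{i\in I}f_i/f_k\to0$ locally uniformly.*

The case $N=2$ is trivial. Otherwise, let $F=\lceil N/2\rceil-1$ and keep only $n=2F+1\le N$ modes. Suppose that stabilizing $F$-tap controllers exist along a sequence $T\to\infty$. We derive a contradiction. Below, $\operatorname{trdeg}$ denotes transcendence degree, over $\mathbb Q$ unless another field is named.

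**Step 1: a linear relation.** We can write $\alpha_i=\alpha(\lambda_i)$ for $i\le n$, where
$$\alpha(\lambda)=\beta_0+\sum_{j=1}^F\frac{\beta_j}{\lambda-\mu_j}$$
has complex parameters. Indeed, a rational function of degree $F$ is determined by $2F+1$ values. So the map $(\mu,\beta)\mapsto(\alpha(\lambda_i))_i$ is generically finite, and hence dominant. It is defined over $\mathbb Q(\lambda_1,\dots,\lambda_n)$, so its image contains the generic point $(\alpha_i)$. Comparing transcendence degrees shows that the $2n$ numbers $\lambda_i,\mu_j,\beta_j$ are algebraically independent.

Put
$$P(\lambda)=\prod_j(\lambda-\mu_j),\qquad \omega(\lambda)=\prod_i(\lambda-\lambda_i),\qquad c_i=\frac{P(\lambda_i)}{\omega'(\lambda_i)}\ne0 .$$
For $r,s\in\Pi_F$, the polynomial $P(r-\alpha s)$ has degree at most $n-2$. By Lagrange interpolation,
$$\sum_ic_i\big(r(\lambda_i)-\alpha_is(\lambda_i)\big)=0.\tag{12}$$
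Moreover, the map $(r,s)\mapsto(r(\lambda_i)-\alpha_is(\lambda_i))_i$ is injective. A pair in its kernel satisfies $r=\alpha s$ identically, so $s$ vanishes at all $F$ poles of $\alpha$, and $s=r=0$.

**Step 2: passing to the limit.** By (2) and (12), the zero-free functions $f_i=c_iD_i$ sum to zero. Their values and derivatives at the origin have the form
$$f_i(0)=c_ip(\lambda_i),\qquad f_i'(0)=c_i\big(e(\lambda_i)-T\alpha_ip(\lambda_i)\big),\qquad p,e\in\Pi_F .$$
Multiplying all the $f_i$ by a common factor $t_0\exp(t_1\zeta)$ preserves this form. We may therefore assume that $\|f(0)\|=1$ and $f'(0)\perp f(0)$.

Then $\|p\|$ is bounded above and below. By injectivity, $\|f'(0)\|$ is at least a positive constant times $\|e\|+T\|p\|$, so it tends to infinity. Along a subsequence, $f(0)$ and $f'(0)/\|f'(0)\|$ converge to orthonormal vectors $x,y$ of the form
$$x_i=c_ip(\lambda_i),\qquad y_i=c_i\big(e(\lambda_i)-\tau\alpha_ip(\lambda_i)\big),\tag{13}$$
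for some new $p,e\in\Pi_F$ and $\tau\ge0$.

Apply Theorem 10. Passing to a further subsequence, the ratios $g_i=f_i/f_k$ in each class converge near the origin, and their limits sum to zero. We have
$$f_i(0)=f_k(0)g_i(0),\qquad f_i'(0)=f_k'(0)g_i(0)+O(1).$$
Dividing the second identity by $\|f'(0)\|$ and taking limits gives the following property.

> $(\ast)$ On each class $I$, the restrictions $x_I$ and $y_I$ are multiples of one vector whose entries sum to zero.

We show that $(\ast)$ is incompatible with algebraic independence.

**Step 3: the case $\tau\ne0$.** Rescale $y$ so that $\tau=1$. For $v\in\mathbb C^n$, let $G_v(\lambda)=\sum_iv_i/(\lambda-\lambda_i)$. By (13), $G_x=Pp/\omega$ and $G_y=P(e-\alpha p)/\omega$. Hence
$$G_x(\mu_j)=0,\qquad G_y(\mu_j)=-\beta_jG_x'(\mu_j)\qquad(1\le j\le F).\tag{14}$$

Let $I_1,\dots,I_k$ be the classes on which $x\ne0$, and let $n_0$ be the number of indices outside them. Let $d$ be the number of $j$ with $G_x'(\mu_j)=0$. Put $\mathbb K=\mathbb Q(\lambda_1,\dots,\lambda_n,\mu_1,\dots,\mu_F)$.

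The vectors $v$ supported on $I_1\cup\dots\cup I_k$ with zero sum on each class form a space of dimension $n-n_0-k$. On this space impose, for $j=1,\dots,F$ in turn, the condition $G_v(\mu_j)=0$, together with $G_v'(\mu_j)=0$ for the $d$ exceptional indices.

Each condition lowers the dimension by one. To see this, note that before step $j$ the space is defined over a field over which $\mu_j$ is transcendental. A nonzero rational function over that field does not vanish at $\mu_j$, and neither does the Wronskian of two independent ones. Also, the space never becomes zero, because it contains $x$.

Thus $x$ lies in a space of dimension $n-n_0-k-F-d$ that is defined over $\mathbb K$. Scale $x$ and $y$ together so that one coordinate of $x$ equals $1$. Then subtract a multiple of $x$ from $y$ so that $y_{I_1}=0$. Both operations preserve (14). By $(\ast)$, the vector $y$ is now determined by $x$ and $k-1+n_0$ further numbers. Therefore
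$$\operatorname{trdeg}_{\mathbb K}\mathbb K(x,y)\le(n-n_0-k-F-d-1)+(k-1+n_0)=F-d-1 .$$
By (14), however, $\mathbb K(x,y)$ contains $F-d$ of the $\beta_j$, and these are algebraically independent over $\mathbb K$. This is a contradiction.

**Step 4: the case $\tau=0$.** Now $p$ and $e$ are linearly independent. Identify $\Pi_F$ with a subspace of $\mathbb C^n$ by evaluation at the $\lambda_i$.

Let $k$ be the number of classes on which $p$ and $e$ do not both vanish. By $(\ast)$, on each such class $I$ they are multiples of a vector $g^I$, supported on $I$, with $\sum_ic_ig^I_i=0$. Normalize $g^I$ to have an entry equal to $1$. Define
$$\mathcal G=\operatorname{span}\{g^I\},\qquad \mathcal L=\Pi_F\cap\mathcal G,\qquad \ell=\dim\mathcal L\ge2 .$$
Let $\mathbb K$ now be the field generated by the $\lambda_i$ and the entries of the $g^I$.

The vector $(c_i)$ annihilates $\Pi_F+\mathcal G$, which has dimension $F+k-\ell$. So it lies in a space of dimension $F+1-k+\ell$ that is defined over $\mathbb K$. The $\lambda_i$ and the ratios $c_i/c_1$ determine $P$, so the $\mu_j$ are algebraic over these numbers. Since the $\lambda_i$ and $\mu_j$ are algebraically independent,
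$$n+F\le\operatorname{trdeg}\mathbb K+F-k+\ell,\qquad\text{that is,}\qquad \operatorname{trdeg}\mathbb K\ge n+k-\ell .$$

Choose $\tilde p,\tilde e\in\mathcal L$ whose $2\ell$ coordinates, in a basis defined over $\mathbb K$, are algebraically independent over $\mathbb K$. Adjoining their coefficients to $\mathbb K$ gives a field $\mathbb K'$ with
$$\operatorname{trdeg}\mathbb K'\ge n+k+\ell .$$

The polynomials $\tilde p$ and $\tilde e$ are linearly independent, and $\tilde p$ is a nonzero multiple of $g^I$ on each of the $k$ classes. So $\tilde e=t_I\tilde p$ on $I$ for some number $t_I$. Every $\lambda_i$ is then a root of one of the nonzero polynomials $\tilde e-t_I\tilde p$ or $\tilde p$. The entries of $g^I$ are ratios of values of $\tilde p$.

Consequently every element of $\mathbb K'$ is algebraic over the field generated by the $2F$ coefficients of $\tilde p,\tilde e$ and the $k$ numbers $t_I$. This gives $n+k+\ell\le2F+k$, which is impossible because $n=2F+1$.

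Hence $F_{\rm stab}\ge\lceil N/2\rceil$ for all large $T$, and part (b) gives equality. ∎
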